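\documentclass[12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title{Continuous time approximation of Nash equilibria\\ without a fixed point argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Awi, Hynd and Mawi that, in a monotone game, the system
$$
\dot u_j(t)\in-\partial_{x_j}f_j(u(t))
$$
$(j=1,\dots,N)$ is well posed and its time averages converge weakly to a Nash equilibrium if there is one. Their use of the Kakutani--Glicksberg--Fan theorem is replaced by a separation argument for a finite matrix and a limit along a line segment. The theorem was formulated for a triple of spaces $V\subset H\subset V^*$. We prove it with no extra hypothesis when $V=H$ and show that it is false as formulated whenever $V\ne H$. In that case we prove it under a growth condition which is weaker than the one the original argument uses implicitly.
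\end{abstract}

\section{Introduction}
In a game with $N$ players, player $j$ chooses $x_j$ from a set $X_j$ and pays $f_j(x)$, where
$$
x=(x_1,\dots,x_N)\in X:=X_1\times\dots\times X_N.
$$
Write $(w_j,x_{-j})$ for the result of changing the $j$th entry of $x$ to $w_j$. The point $x$ is a {\it Nash equilibrium} if $f_j(x)\le f_j(w_j,x_{-j})$ for every $j$ and every $w_j\in X_j$. Equivalently, the Nikaid\^o--Isoda function \cite{NI}
\begin{equation}\label{Psi}
\Psi(x,w):=\sum_{j=1}^N\big(f_j(w_j,x_{-j})-f_j(x)\big)
\end{equation}
is nonnegative for all $w\in X$.

Awi, Hynd and Mawi \cite{AHM} approximate equilibria by letting each player descend the gradient of his or her own cost and averaging the resulting path in time. Their main theorem follows from classical semigroup theory once a certain monotone operator is known to be maximal, and proving maximality is the substance of their argument. The purpose of this note is to do that more simply, and to correct the statement along the way.

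\subsection{Two concrete examples}\label{Examples}
Take $X_1=X_2=\R$ and $f_1=-f_2=x_1x_2$. The flow $\dot u_1=-u_2$, $\dot u_2=u_1$ is a rotation about the equilibrium $(0,0)$. Its nonconstant orbits have no limit, but their Ces\`aro means $\frac1t\int_0^tu(s)ds$ tend to $(0,0)$. This is the behavior the theorem describes.

In function spaces a flow can also leave the set of strategies. Let a single player have the cost
$$
f(v)=\frac12\left(\int_0^1v(\xi)d\xi\right)^2,\qquad v\in H^1_0(0,1).
$$
If $v$ has integral $1$, the $L^2$ gradient flow starting from $v$ is $u(t)=v-(1-e^{-t})$, which does not belong to $H^1_0(0,1)$ for any $t>0$. A correct statement must exclude this.

\subsection{A general setting}
We work in the setting of \cite{AHM}. Thus $V$ is a real reflexive Banach space with norm $\|\cdot\|$, and $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. There are continuous embeddings
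$$
V\subset H\subset V^*,
$$
and the duality pairing satisfies $(y,x)=\langle y,x\rangle$ for $y\in H$ and $x\in V$. In finite dimensions, $V=H$. The same notation is used on $N$-fold products. Each $X_j\subset V$ is closed and convex and has nonempty interior. For $f_1,\dots,f_N:X\to\R$ and $x\in X$, put
$$
\partial_{x_j}f_j(x):=\{\zeta\in V^*: f_j(w_j,x_{-j})\ge f_j(x)+(\zeta,w_j-x_j)\text{ for all }w_j\in X_j\}
$$
and
$$
Tx:=\partial_{x_1}f_1(x)\times\dots\times\partial_{x_N}f_N(x),\qquad \D:=\{x\in X:Tx\cap H^N\ne\emptyset\}.
$$
The hypotheses of \cite{AHM} are
\begin{equation}\label{Assump}
\begin{cases}
\text{each $f_j$ is weakly lower semicontinuous},\\[3pt]
\sum_jf_j(w_j,x_{-j})\text{ is convex in $w\in X$ for each $x\in X$},\\[3pt]
\sum_jf_j(w_j,x_{-j})\text{ is weakly continuous in $x\in X$ for each $w\in X$},\\[3pt]
(q-p,z-x)\ge0\text{ whenever $p\in Tx$ and $q\in Tz$}.
\end{cases}
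\end{equation}
The problem is to find an absolutely continuous $u:[0,\infty)\to H^N$ such that
\begin{equation}\label{IVP}
\begin{cases}
u(0)=u^0,\\[3pt]
\text{for a.e. $t\geq 0$, some $q\in Tu(t)$ satisfies }(\dot u(t)+q,w-u(t))\ge0\text{ for all }w\in X.
\end{cases}
\end{equation}
When $V\ne H$, we also ask for $a\in X$, $\theta>0$ and $C\ge0$ such that
\begin{equation}\label{Growth}
(q,z-a)\ge\theta\|z\|-C(1+|z|^2)\qquad\text{for all }z\in X,\ q\in Tz.
\end{equation}

\begin{thm}\label{Main}
Assume \eqref{Assump}. If $V\ne H$, assume \eqref{Growth} as well.
\begin{enumerate}[$(i)$]
\item For each $u^0\in\D$, problem \eqref{IVP} has exactly one Lipschitz solution $u:[0,\infty)\to H^N$ with $u(t)\in\D$ for all $t\ge0$.
\item If a Nash equilibrium exists, then $\frac1t\int_0^tu(s)ds$ converges weakly in $H^N$ to a Nash equilibrium as $t\to\infty$.
\end{enumerate}
\end{thm}

Theorem 1.1 of \cite{AHM} is this statement without \eqref{Growth}. In that form it is false for {\it every} pair $V\neq H$, by Proposition \ref{CounterOne}. The original proof passes between the two norms in the last line of \cite[(2.8)]{AHM}. What it needs there is
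\begin{equation}\label{Garding}
(q-p,z-x)\ge\alpha\|z-x\|^2-c|z-x|^2\qquad(p\in Tx,\ q\in Tz)
\end{equation}
with $\alpha=c=1$. This follows from \eqref{Assump} when the two norms agree, but not in general. Condition \eqref{Growth} is weaker than \eqref{Garding} for any $\alpha>0$ and $c\ge0$, and it also holds whenever $X$ is bounded (Corollary \ref{Cases}). So it is satisfied in every case the original argument establishes. It is also satisfied in all the applications in \cite{AHM}, which are finite dimensional or obey \eqref{Garding}.

\begin{rem}
The definition of $\D$ in \cite[(1.8)]{AHM} adds the normal cone of $X_j$ to $\partial_{x_j}f_j(x)$, which leaves that set unchanged. It is also printed with an intersection over $j$, which we read as requiring each of the $N$ sets to be nonempty. The literal reading gives a smaller set that need not be invariant: in the first example above it is the line $x_2=-x_1$.
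\end{rem}

The proof in \cite{AHM} introduces an auxiliary game and restricts it to balls. It checks that the best response map has nonempty convex values and a weakly closed graph, and applies the Kakutani--Glicksberg--Fan theorem. It then uses an optimality condition to estimate the fixed points and lets the radius tend to infinity. Our proof has two steps. Separation in $\R^n$ and weak compactness give a point that solves a family of {\it linear} inequalities. Approaching this point along a segment from the interior of $X$ shows that it solves the resolvent equation. The two semigroup theorems that finish the proof are the ones used in \cite{AHM}.

Section \ref{Approx} contains the whole proof. Section \ref{Hilbert} shows that when $V=H$ one can also avoid compactness and the resolvent equation. Section \ref{Counter} gives the counterexamples.

As explained in \cite{AHM}, these flows go back to Rosen \cite{Rosen} and Fl\aa m \cite{Flam}. Hynd \cite{Hynd} later treated weak* compact strategy sets, again by the Fan--Glicksberg theorem. Both of our steps adapt classical ideas. The first is due to Minty \cite{MintyLin} and to Debrunner and Flor \cite{DF}; see also Lassonde \cite{Lassonde}. The second is the segment argument of Minty \cite{Minty} and Browder \cite{Browder}, used for bifunctions by Blum and Oettli \cite{BO}.

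For $V=H$ and hemicontinuous gradients, maximality is a theorem of Rockafellar \cite{Rock}. For nonsmooth costs, the closest results we know are those of Hadjisavvas and Khatibzadeh \cite{HK} and of Bo\c t and Grad \cite[Theorem 9]{BG}. They assume $\Psi(x,w)+\Psi(w,x)\le0$, which \eqref{Assump} does not imply: take $f_1=f_2=\frac12(x_1+x_2)^2$, $x=(0,0)$ and $w=(1,-1)$. Conger, Hoffmann and Savar\'e \cite{CHS} construct flows in metric spaces, also under an upper bound on this sum. We use subgradients at interior points, so that monotonicity of $T$ is enough, and we build the a priori bound into the matrix, so that no truncation has to be removed.

\section{Approximation theorem}\label{Approx}
We first state the results we quote, and then prove Theorem \ref{Main} and a corollary.

\subsection{Maximal monotone operators and convex functions}
Let $B$ be a set valued operator on a real Hilbert space. It is {\it monotone} if $\langle q-p,z-v\rangle\ge0$ whenever $p\in Bv$ and $q\in Bz$. It is {\it maximal monotone} if, in addition, any pair $v,p$ that satisfies this inequality for all $z$ and all $q\in Bz$ has $p\in Bv$.

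\begin{theorem}[Br\'ezis {\cite[Theorem 3.1]{Brezis}}]
If $B$ is maximal monotone and $Bu^0\ne\emptyset$, there is exactly one Lipschitz path $u$ on $[0,\infty)$ with $u(0)=u^0$, $Bu(t)\neq\emptyset$ for all $t$, and $-\dot u(t)\in Bu(t)$ for a.e. $t$.
\end{theorem}

\begin{theorem}[Baillon--Br\'ezis \cite{BB}]
If moreover $B$ has a zero, then $\frac1t\int_0^tu(s)ds$ converges weakly to a zero of $B$ as $t\to\infty$.
\end{theorem}

We also use the fact that a proper, lower semicontinuous, convex function on a Banach space is continuous and has a subgradient at each interior point of its domain \cite[Chapter I, Corollary 2.5 and Proposition 5.2]{ET}.

\subsection{Proof of Theorem \ref{Main}}
Assume \eqref{Assump}. The function \eqref{Psi} is then convex and lower semicontinuous in $w$, upper semicontinuous in $x$, and zero when $w=x$. Moreover,
\begin{equation}\label{Sub}
q\in Tx\quad\Longleftrightarrow\quad(q,w-x)\le\Psi(x,w)\text{ for all }w\in X.
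\end{equation}
To see this, sum over $j$ in one direction and vary one entry of $x$ at a time in the other. Thus $Tx$ is the subdifferential at $x$ of $\Psi(x,\cdot)$, extended by $+\infty$ outside $X$. In particular,
\begin{equation}\label{Nonempty}
Tx\ne\emptyset\quad\text{for }x\in\intr X.
\end{equation}
Define an operator $A$ on $H^N$ by $Ax:=Tx\cap H^N$ for $x\in X$ and $Ax:=\emptyset$ otherwise.

\begin{lem}\label{Dictionary}
The operator $A$ is monotone, its domain is $\D$, and its zeros are the Nash equilibria. The second line of \eqref{IVP} holds if and only if $-\dot u(t)\in Au(t)$ for a.e. $t$.
\end{lem}
\begin{proof}
The first sentence is immediate from the definitions and \eqref{Assump}. If \eqref{IVP} holds, then $(-\dot u,w-u)\le(q,w-u)\le\Psi(u,w)$ for all $w\in X$, so $-\dot u\in Au$ by \eqref{Sub}. For the converse take $q=-\dot u$.
\end{proof}

It remains to show that $A$ is maximal, and this takes two lemmas. The first is a form of the familiar fact that a symmetric zero-sum matrix game has value zero.

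\begin{lem}\label{Matrix}
If a real square matrix $M$ satisfies $M_{ik}+M_{ki}\ge0$ for all $i,k$, there is a probability vector $\mu$ such that every entry of $M\mu$ is nonnegative.
\end{lem}
\begin{proof}
Otherwise the compact convex set of all the vectors $M\mu$ misses the nonnegative orthant. Strict separation then gives a probability vector $\nu$ with $\nu\cdot M\mu<0$ for every probability vector $\mu$. But $\nu\cdot M\nu=\frac12\sum_{i,k}(M_{ik}+M_{ki})\nu_i\nu_k\ge0$.
\end{proof}

\begin{lem}\label{Segment}
Let $\lambda\ge0$ and $y\in H^N$. If $x\in X$ satisfies
\begin{equation}\label{Linear}
(q+\lambda z-y,z-x)\ge0\qquad\text{for all }z\in X,\ q\in Tz,
\end{equation}
then $y-\lambda x\in Ax$.
\end{lem}
\begin{proof}
Let $w\in\intr X$ and $z=x+t(w-x)$ with $0<t<1$. Then $z\in\intr X$, so there is $q\in Tz$. Since $w-z$ is a positive multiple of $z-x$, \eqref{Sub} and \eqref{Linear} give
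$$
\Psi(z,w)\ge(q,w-z)\ge\langle y-\lambda z,w-z\rangle.
$$
Let $t\to0$ in the two outer terms. By upper semicontinuity,
$$
\varphi(w):=\Psi(x,w)-\langle y-\lambda x,w-x\rangle\ge0.
$$
For any $w'\in X$ and $0<s<1$, the point $(1-s)w'+sw$ is interior. So $(1-s)\varphi(w')+s\varphi(w)\ge0$ by convexity, and $s\to0$ gives $\varphi(w')\ge0$. Now apply \eqref{Sub}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Condition \eqref{Growth} is automatic when $V=H$. Indeed, the two norms are then equivalent, and for $a\in\intr X$ and $q^a\in Ta$ we have $(q,z-a)\ge-|q^a|\,|z-a|$ by monotonicity. So we may use \eqref{Growth} in all cases.

Fix $\lambda>C$ and $y\in H^N$. The function $z\mapsto\langle\lambda z-y,z-a\rangle-C(1+|z|^2)$ is bounded below on $H^N$. Hence there is $r\ge\|a\|$ such that
\begin{equation}\label{Radius}
(q+\lambda z-y,z-a)\ge\theta(\|z\|-r)\qquad\text{for all }z\in X,\ q\in Tz.
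\end{equation}

We claim that \eqref{Linear} has a solution in the weakly compact set $K=\{x\in X:\|x\|\le r\}$. Each inequality in \eqref{Linear} defines a weakly closed set of points $x$. It is therefore enough to solve finitely many of them, say those given by $z^i\in X$ and $q^i\in Tz^i$ for $1\le i\le m$. Put $z^0=a$ and
$$
M_{0k}=\theta(r-\|z^k\|),\qquad M_{ik}=(q^i+\lambda z^i-y,z^i-z^k)\qquad(1\le i\le m,\ 0\le k\le m).
$$
Then $M_{00}\ge0$. For $i,k\ge1$ we have $M_{0k}+M_{k0}\ge0$ by \eqref{Radius}, and
$$
M_{ik}+M_{ki}=(q^i-q^k,z^i-z^k)+\lambda|z^i-z^k|^2\ge0.
$$
Take $\mu$ from Lemma \ref{Matrix} and set $x=\sum_k\mu_kz^k\in X$. Row $0$ of $M\mu\ge0$ gives $\|x\|\le\sum_k\mu_k\|z^k\|\le r$, and row $i$ is the $i$th inequality. This proves the claim. By Lemma \ref{Segment}, for every $y\in H^N$ there is thus an $x$ with $y-\lambda x\in Ax$.

Now suppose that $v,p\in H^N$ satisfy $\langle q-p,z-v\rangle\ge0$ whenever $q\in Az$. The choice $y=p+\lambda v$ gives an $x$ with $p+\lambda(v-x)\in Ax$. Testing with this pair yields $-\lambda|x-v|^2\ge0$, so $x=v$ and $p\in Av$. Thus $A$ is maximal. By Lemma \ref{Dictionary}, the Br\'ezis theorem gives $(i)$ and the Baillon--Br\'ezis theorem gives $(ii)$.
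\end{proof}

\begin{rem}
The semicontinuity of $\Psi$ was used only in the norm topology. The theorem therefore remains true if both occurrences of ``weakly'' are deleted from \eqref{Assump}.
\end{rem}

The same argument gives the existence statements in \cite[Corollaries 2.5 and 2.6]{AHM}.

\begin{cor}\label{Cases}
Assume \eqref{Assump}. If $X$ is bounded in $V^N$, or if \eqref{Garding} holds for some $\alpha>0$ and $c\ge0$, then \eqref{Growth} holds and Theorem \ref{Main} applies. If $X$ is bounded, or if \eqref{Garding} holds with $\alpha>0$ and $c=0$, then a Nash equilibrium exists.
\end{cor}
\begin{proof}
By \eqref{Nonempty} we can fix $a\in\intr X$ and $q^a\in Ta$. Let $q\in Tz$. If $X$ is bounded, then $(q,z-a)\ge(q^a,z-a)\ge\|z\|-r$ for a large constant $r$. If \eqref{Garding} holds, then
$$
(q,z-a)\ge\alpha\|z-a\|^2+(q^a,z-a)-c|z-a|^2\ge\|z\|-r-c|z-a|^2
$$
for a large constant $r$. Either estimate implies \eqref{Growth}. If $X$ is bounded or $c=0$, the estimate is \eqref{Radius} with $\lambda=0$, $y=0$ and $\theta=1$. The claim following \eqref{Radius} and Lemma \ref{Segment} then produce a zero of $A$.
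\end{proof}

\section{Flows in a single Hilbert space}\label{Hilbert}
When $V=H$, and in particular in finite dimensions, maximality can be checked directly from its definition using only segments. We need the following case of the subdifferential sum rule \cite[Chapter I, Proposition 5.6]{ET}. Let $\varphi$ be proper, convex and lower semicontinuous, and suppose it is finite and continuous at some point of a closed convex set $S$. If $b$ minimizes $\varphi$ over $S$, then some $\zeta\in\partial\varphi(b)$ satisfies $\langle\zeta,w-b\rangle\ge0$ for all $w\in S$.

\begin{prop}
If $V=H$ and \eqref{Assump} holds, then $A$ is maximal monotone.
\end{prop}
\begin{proof}
Suppose $x,p\in H^N$ satisfy $\langle q-p,z-x\rangle\ge0$ whenever $q\in Tz$. Replacing $f_j(z)$ by $f_j(z)-\langle p_j,z_j\rangle$, we may assume $p=0$. If $x\in X$, Lemma \ref{Segment} with $\lambda=0$ and $y=0$ gives $0\in Ax$, as required.

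Suppose instead that $x\notin X$. Choose $a\in\intr X$ and write $[a,x]\cap X=[a,b]$. If $w\in[a,b)$ and $z$ lies strictly between $w$ and $b$, then $z$ is interior and $w-z$ is a positive multiple of $z-x$. Taking $q\in Tz$, we get $\Psi(z,w)\ge\langle q,w-z\rangle\ge0$, and letting $z\to b$ gives $\Psi(b,w)\ge0$. Hence $b$ minimizes
$$
\varphi(w)=\Psi(b,w)-\langle x-b,w-b\rangle
$$
over $[a,x]$, where $\varphi=+\infty$ outside $X$. Since $\varphi$ is continuous at $a$, some $q\in Tb$ satisfies $\langle q-(x-b),x-b\rangle\ge0$. Then $\langle q,b-x\rangle\le-|x-b|^2<0$, a contradiction.
\end{proof}

\section{Examples in infinite dimensions}\label{Counter}
Finally, we show that each part of Theorem \ref{Main} can fail without \eqref{Growth}. The first proposition extends the second example of subsection \ref{Examples}.

\begin{prop}\label{CounterOne}
For every triple $V\subset H\subset V^*$ with $V\ne H$ and every $N\ge1$, there is a game that satisfies \eqref{Assump} and has a Nash equilibrium, but for which $(i)$ fails.
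\end{prop}
\begin{proof}
Choose $h\in H\setminus V$ with $|h|=1$, and set $X_j=V$ and $f_j(x)=\frac12\langle h,x_j\rangle^2$. These costs are convex and weakly continuous, and $\partial_{x_j}f_j(x)=\{\langle h,x_j\rangle h\}$. So \eqref{Assump} holds, $\D=V^N$, and $0$ is an equilibrium.

Since $h$ is a nonzero element of $V^*$, there is $v\in V$ with $\langle h,v\rangle=1$. Let $u^0=(v,\dots,v)$. A solution of \eqref{IVP} must solve the linear equations $\dot u_j=-\langle h,u_j\rangle h$ in $H$. Hence
$$
u_j(t)=v-(1-e^{-t})h,
$$
which lies outside $V$ for every $t>0$.
\end{proof}

\begin{prop}
There is a game that satisfies \eqref{Assump} and has a Nash equilibrium, for which $(i)$ holds and $(ii)$ fails.
\end{prop}
\begin{proof}
Let $N=1$ and $H=\ell^2\times\ell^2$. Let $X=V$ consist of the pairs $(\xi,\eta)$ for which $\|(\xi,\eta)\|^2=\sum_{n\ge1}(\xi_n^2+n^2\eta_n^2)$ is finite. The cost
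$$
f(\xi,\eta)=\sum_{n\ge1}\frac{(\xi_n-\eta_n)^2}{4n}
$$
is convex, continuous and minimized at $0$, so \eqref{Assump} holds and an equilibrium exists. Its gradient in $H$ has entries $\frac{\xi_n-\eta_n}{2n}(1,-1)$ and is a bounded linear map from $H$ into $V$. Thus $\D=V$, and the flow exists, is unique and stays in $V$. It is Lipschitz in $H$ because $|u(t)|$ is nonincreasing. This proves $(i)$.

The solution starting from $\xi_n=2/n$, $\eta_n=0$ is
$$
\xi_n(t)=\frac{1+e^{-t/n}}{n},\qquad\eta_n(t)=\frac{1-e^{-t/n}}{n}.
$$
This path and its Ces\`aro mean converge in $H$ to the point with $\xi_n=\eta_n=1/n$. That point is not in $X$, so it is not a Nash equilibrium.
\end{proof}

\begin{rem}
Both games satisfy $(q,z)\ge0$ for $q\in Tz$, which is \eqref{Growth} with $a=0$ and $\theta=C=0$. So the requirement $\theta>0$ cannot be relaxed to $\theta\ge0$.
\end{rem}

\end{document}
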